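# Distribution Correction Is Universal for Off-Policy Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when behavior-agnostic off-policy data can yield a short confidence interval for a policy's value, if coverage may rely only on realizability of the $Q$-function. Methods such as CoinDICE reweight Bellman residuals, and they need a second function class for the weights. We prove that this approach is universal. Any valid procedure on $n$ transitions can be converted into a weighted-residual interval that is at least as tight on every instance. For a value class of fixed size the conversion uses $O(n^2L)$ transitions, where $L$ is the description length of one transition, and this overhead is optimal. As a consequence, a small class of weights is necessary and sufficient for sample-efficient high-confidence evaluation. When the data distributions have bounded density against a common reference, the sample complexity is polynomially equivalent to a dimension that counts nearly uncorrelated Bellman errors.

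## 1 Introduction

Before a policy is deployed, one would like a guarantee on its value computed from logged experience. This is *high-confidence off-policy evaluation* (HCOPE; Thomas et al., 2015). When the state space is large and the logging policies are unknown, some modeling assumption is unavoidable. The basic one is *realizability*: the $Q$-function of the target policy lies in a known class.

CoinDICE (Dai et al., 2020) and related methods (Jiang and Huang, 2020; Feng et al., 2020; Zanette and Wainwright, 2022) obtain intervals by testing the Bellman equation against weight functions. Their intervals are short when a small class contains suitable weights, such as distribution correction ratios. Some further condition is needed, because realizability and coverage do not suffice (Foster et al., 2022). But a confidence procedure may be any function of the data. It might fit models, resample, or compare transitions with one another. Is the weight class a limitation of these methods, or a requirement of the problem?

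In this work we show that it is a requirement of the problem.

- We extract weights from any valid procedure, used as a black box, and the resulting interval matches that procedure on every instance (Theorem 1).
- We deduce a necessary and sufficient condition for sample-efficient HCOPE with arbitrary value classes and families of environments (Theorem 2), and a dimension that measures its difficulty (Theorem 3).
- We prove that the overhead of the extraction is optimal, using a construction based on Bell's inequality. For trajectory data, the same construction shows that the overhead can be exponential (Theorem 4).

These results concern sample size. We make no claim about running time.

## 2 Preliminaries

Let $S$, $A$ and the reward set $\mathcal R\subset[0,1]$ be finite. A transition is $z=(x,y)\in Z$, where $x=(s,a)$ and $y=(r,s')$. Put $L=\log|Z|$ and assume $L\ge1$. Thus $L$ is proportional to the number of bits that store one transition, and it stays moderate for exponentially large state spaces.

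The discount $\gamma\in(0,1)$, initial distribution $\mu_0$ and target policy $\pi$ are known. Write $H=1/(1-\gamma)$. An *instance* consists of a kernel $T(y\mid x)$ and a data distribution $d^{\mathcal D}(x)$, both unknown. The reward and next state may be dependent. As in Dai et al. (2020), the data are i.i.d. transitions, with law $P(x,y)=d^{\mathcal D}(x)T(y\mid x)$. We often name an instance by $P$.

For $q:S\times A\to[0,H]$, write $q(s,\pi)=\mathbb E_{a\sim\pi(s)}q(s,a)$ and define
$$\rho(q)=(1-\gamma)\,\mathbb E_{\mu_0}q(s_0,\pi),\qquad \delta_q(z)=r+\gamma q(s',\pi)-q(s,a).$$
Then $|\delta_q|\le H$, and the policy value is $\rho_\pi=\rho(Q^\pi)$. The Lagrangian behind CoinDICE is
$$\mathcal L_P(q,\tau)=\rho(q)+\mathbb E_P[\tau(x)\,\delta_q(z)].\tag{1}$$

We are given a finite class $\mathcal Q$ of such functions. Members that are not the $Q$-function of any kernel are discarded. An instance is *realizable* if $Q^\pi\in\mathcal Q$. A *procedure* $I$ is any possibly randomized map from $n\ge1$ transitions to an interval. It is **valid at level $\alpha$** if $\mathbb P(\rho_\pi\in I)\ge1-\alpha$ on every realizable instance. Other properties of an instance, such as how well the data cover $\pi$, may affect the length of $I$ but not its validity.

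The data laws compatible with $q$ form the nonempty compact convex set
$$\mathcal C_q=\Big\{P:\ \sum_yP(x,y)\,\delta_q(x,y)=0\ \text{ for all }x\Big\}.$$
Every $P\in\mathcal C_q$ comes from an instance with $Q^\pi=q$. Indeed, take $T=P(\cdot\mid x)$ on the support of $P$, and use a kernel that realizes $q$ elsewhere.

## 3 Universality of Distribution Correction

We first describe intervals built from weighted residuals, and then show that they match every valid procedure.

### 3.1 Intervals from Weighted Residuals

Suppose that a training sample provides, for each $q$, a real weight function $\tau_q(x)$ with $1+\tau_q\delta_q\ge0$ on $Z$. Given $m$ further transitions, set
$$\widehat C=\operatorname{conv}\Big\{\rho(q):\ q\in\mathcal Q,\ \prod_{i=1}^m\big(1+\tau_q(x_i)\,\delta_q(z_i)\big)<\frac1{\alpha'}\Big\}.\tag{2}$$
This is the dual form of empirical likelihood (Owen, 2001), with the multiplier fitted on separate data. Whenever
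$$\mathbb E[\delta_q(z_i)\mid\text{earlier transitions},\ x_i]=0\quad\text{for all }i,\tag{3}$$
the product is nonnegative and has mean one. By Markov's inequality, $\widehat C$ then contains $\rho(q)$ with probability at least $1-\alpha'$. Hence $\widehat C$ is valid however the weights were trained.

### 3.2 Matching an Arbitrary Procedure

Our main result is that some choice of weights always does as well as a given competitor.

**Theorem 1 (Universality).** *Let $I$ be any procedure on $n$ transitions that is valid at level $\alpha$. For $\eta,\zeta,\alpha'\in(0,1)$, put $\xi=\log(4|\mathcal Q|/\zeta)$, $\Lambda=L+\log(32n/\eta^2)$ and*
$$B=\Big\lceil\frac{128\,n\,(L+\xi)}{\eta^2}\Big\rceil,\qquad m=\Big\lceil\frac{8n}{\eta^2}\Big(\log\frac1{\alpha'}+2\Lambda\xi\Big)\Big\rceil.$$
*For each $q$, run Algorithm 1 on the same $nB$ transitions with the test $\varphi_q=\mathbb P(\rho(q)\notin I\mid\text{data})$, and use $\tau_q=\hat\tau/2$ in (2). Then $\widehat C$ is valid at level $\alpha'$. On every instance, with probability at least $1-\zeta$,*
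$$\widehat C\subseteq\operatorname{conv}\{v:\ \mathbb P(v\in I)>1-\alpha-\eta\}.\tag{4}$$
*On this event:*

1. *If $I$ lies in a fixed interval $J$ with probability at least $\alpha+\eta$, then $\widehat C\subseteq J$.*
2. *If $\alpha+\eta\le1/4$, the length of $\widehat C$ is at most the median length of $I$.*

The proof is in Appendix A. For constant $\eta,\zeta,\alpha'$, the total sample size is
$$O\big(n^2L+n(n+L)\log|\mathcal Q|\big).$$
No coverage, completeness or linearity condition is imposed. The converted interval benefits from any structure that $I$ exploits, without being told what that structure is.

### 3.3 Computing the Weights

The algorithm maintains a model $P_t$ of the data that is nearly consistent with $q$. If the black box rejects $q$ on real data but not on data from $P_t$, it reveals how to improve the model's log-likelihood by order $1/n$. The total improvement can never exceed $L$. So projecting back onto the Bellman constraint must undo almost all of the progress. By duality, what the projection undoes is measured by a weighted residual.

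> **Algorithm 1 (Weight extraction).**
>
> **Inputs:** $q$, a test $\varphi:Z^n\to[0,1]$, $\eta\in(0,1)$, and $B$ blocks of $n$ transitions.
>
> Let $U$ be uniform on $Z$. Set $\kappa=\eta^2/(32n)$, $\mathcal C'=(1-\kappa)\mathcal C_q+\kappa U$ and $D_1=U$.
>
> **For** $t=1,\dots,B$:
>
> 1. *Project.* Let $P_t$ maximize $\mathbb E_{D_t}\log P'(z)$ over $P'\in\mathcal C'$. Set $h_t=D_t/P_t$.
> 2. *Simulate.* For $0\le j\le n$, define $F_j(z_{1:j})=1+\eta\,\mathbb E\,\varphi(z_{1:j},z'_{j+1:n})$, where the $z'_i$ are i.i.d. from $P_t$.
> 3. *Update.* Read the next block $z_{1:n}$ and set
> $$D_{t+1}(z)=P_t(z)\cdot\frac1n\sum_{j=1}^n\frac{F_j(z_{1:j-1},z)}{F_{j-1}(z_{1:j-1})}.$$
>
> **Return** $\bar h=\frac{1-\kappa}{B}\sum_th_t$ and a weight $\hat\tau$, chosen by a fixed rule, such that $1+\hat\tau\delta_q\ge\bar h$ on $Z$.

Lemma 6 shows that such a weight exists.

**Remark (Several black boxes):** Validity of (2) does not require validity of $I$. Given candidates $I_1,I_2,\dots$, one may average their products in (2) with coefficients $1/(j(j+1))$. The result matches each valid $I_j$ once $\log(1/\alpha')$ is increased by $2\log(j+1)$ in the formula for $m$.

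## 4 Finite-sample Analysis

Fix an accuracy $\epsilon$ and any family $\mathcal M$ of realizable instances. Let $n^*$ be the least sample size of a procedure that is valid at level $0.1$ and satisfies
$$\mathbb P\big(I\subseteq[\rho_\pi-\epsilon,\rho_\pi+\epsilon]\big)\ge0.9\quad\text{on every instance in }\mathcal M.$$
This section characterizes $n^*$ and shows that Theorem 1 is sharp.

### 4.1 A Necessary and Sufficient Condition

Call $q$ *wrong* for an instance if $|\rho(q)-\rho_\pi|>\epsilon$. A finite nonempty set $\mathcal W$ of functions $S\times A\to[-1,1]$ is a **correction class with margin $\theta>0$** if
$$\max_{\tau\in\mathcal W}\mathbb E_P[\tau\delta_q]\ge\theta\quad\text{whenever }P\in\mathcal M\text{ and }q\in\mathcal Q\text{ is wrong for }P.$$
Such a class makes the saddle-point bounds of (1) tight. With $\tau$ ranging over $\{0\}\cup\pm\mathcal W/\theta$, and since $\rho(q)\in[0,1]$,
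$$\rho_\pi-\epsilon\le\min_q\max_\tau\mathcal L_P(q,\tau)\le\rho_\pi\le\max_q\min_\tau\mathcal L_P(q,\tau)\le\rho_\pi+\epsilon.$$
Two familiar assumptions supply correction classes. In both, $d^\pi$ is the normalized discounted occupancy and $d^\pi\le Cd^{\mathcal D}$.

**Example (Correction ratios):** The ratio $\tau=d^\pi/d^{\mathcal D}$ satisfies $\mathbb E_P[\tau\delta_q]=\rho_\pi-\rho(q)$. If a class $\mathcal F$ contains the ratios, then $\pm\mathcal F/C$ has margin $\epsilon/C$.

**Example (Bellman completeness):** If the Bellman operator $\mathcal B_\pi$ maps $\mathcal Q$ into itself, then $(\mathcal Q-\mathcal Q)/H$ contains $(\mathcal B_\pi q-q)/H$ and has margin $\epsilon^2/(CH)$.

To normalize the weights in the converse direction, we use a nondegeneracy condition.

**Assumption 1.** There is $\sigma>0$ such that $\min_y\delta_q(x,y)\le-\sigma$ and $\max_y\delta_q(x,y)\ge\sigma$ for all $q\in\mathcal Q$ and all $x$.

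This holds if $0,1\in\mathcal R$ and each $q$ is the $Q$-function of some kernel with mean rewards in $[\sigma,1-\sigma]$. It places no restriction on $\mathcal M$.

**Theorem 2 (Characterization).**

1. *If $\mathcal W$ is a correction class with margin $\theta$, then*
$$n^*\le\big\lceil8H^2\theta^{-2}\log(10|\mathcal W||\mathcal Q|)\big\rceil.$$
2. *Conversely, suppose Assumption 1 holds and $n^*<\infty$. Then there is a correction class with*
$$\theta=\frac{\sigma}{7n^*},\qquad\log|\mathcal W|\le\log|\mathcal Q|+401\,(n^*L)^2.$$

The first part is the standard sufficiency argument. The second is new: every condition that makes HCOPE sample-efficient implies the existence of a small correction class. Precisely, suppose $H$, $L$, $\log|\mathcal Q|$ and $1/\sigma$ are polynomial in the problem size. Then $n^*$ is polynomial if and only if some correction class has polynomial $\log|\mathcal W|$ and $1/\theta$. The weights may be signed, and need not approximate $d^\pi/d^{\mathcal D}$. The proof is in Appendix B.

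### 4.2 A Dimension for Off-policy Evaluation

The search over weight classes can often be removed. Suppose that $d^{\mathcal D}\le C\nu$ throughout $\mathcal M$, for some distribution $\nu$. Define the Bellman error relative to $\nu$ by
$$\mathcal E_{P,q}=\frac{d^{\mathcal D}}{\nu}\,(\mathcal B_\pi q-q),$$
with value zero where $\nu$ vanishes. Let $M(\omega)$ be the supremum of the lengths of lists $P_1,P_2,\ldots\in\mathcal M$, repetitions allowed, such that a single $q\in\mathcal Q$ is wrong for all of them and
$$\langle\mathcal E_{P_i,q},\mathcal E_{P_j,q}\rangle_\nu\le\omega\quad\text{for all }i\ne j.$$
The **Bellman error dimension** is
$$\mathsf d=\inf\{t\in\mathbb N:\ M(1/t)\le e^t\}.$$
It detects two obstacles. A wrong function may have a tiny Bellman error on the data, in which case one instance can be repeated forever. Or its errors may be large but point in too many unrelated directions.

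**Theorem 3 (Dimension).** *Under Assumption 1 and $d^{\mathcal D}\le C\nu$,*
$$n^*\le\big\lceil8C^2H^4\,\mathsf d^2\big(\mathsf d+\log(10|\mathcal Q|^2)\big)\big\rceil,\qquad\mathsf d\le\big\lceil(n^*)^2\big(401L^2+98\sigma^{-2}\big)+\log(CH^2)\big\rceil.$$

Pairwise inner products therefore decide whether any procedure can succeed with polynomially many samples. The proof is in Appendix B.

**Example (Hidden signs):** Suppose the errors of one wrong $q$ include every pattern of values $\pm c$, with $c\le1$, on $K$ state-action pairs of equal $\nu$-mass, and vanish elsewhere. Hoeffding's inequality for random patterns gives $M(\omega)\ge\lfloor e^{K\omega^2/4}\rfloor$. Hence $\mathsf d=\Omega(K^{1/3})$, whatever else the transitions reveal.

### 4.3 Optimality of the Overhead

Call a procedure *martingale-valid* if, for each $q\in\mathcal Q$, it covers $\rho(q)$ with probability at least $0.9$ under every data law satisfying (3). This includes (2) with $\alpha'\le0.1$ and any weight learner.

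Call a procedure *residual-only* if it is valid at level $0.1$ and sees each transition only through $x_i$ and $(\delta_q(z_i))_{q\in\mathcal Q}$. This includes any valid interval computed by reweighting the empirical version of (1).

**Theorem 4 (Sharpness).** *For all integers $k\ge40$ and $1\le K\le2^{k/8}$, there is a problem with $\gamma=1/2$, $|\mathcal Q|=2$ and $L=\Theta(k)$, and a family $\mathcal M$, with the following properties.*

1. *A procedure valid at level $0.1$ uses $n=\Theta(\sqrt K)$ transitions and returns the single point $\rho_\pi$ with probability at least $0.9$ throughout $\mathcal M$.*
2. *Any martingale-valid or residual-only procedure using at most $Kk/24=\Theta(n^2L)$ transitions has length at least $1/2$, with probability at least $0.7$, on some instance in $\mathcal M$.*
3. *Suppose the data are instead independent episodes of five transitions. There is a behavior policy under which $40$ episodes achieve item 1, by a procedure that is valid for all behavior policies. For martingale-valid procedures, item 2 then holds with $Kk/24$ episodes.*

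Items 1 and 2 show that $n^2L$ in Theorem 1 is optimal up to a constant. Item 3, with $K=\lfloor2^{k/8}\rfloor$, gives a gap exponential in $L$. So the i.i.d. transition model cannot simply be replaced by Markov trajectories. The proof is in Appendix C.

## 5 Optimism and Pessimism

Confidence bounds are also used to choose policies, and universality carries over to both usual principles.

**Optimism.** Bounds on the optimal value use the assumption $Q^*\in\mathcal Q$. Replace $q(s,\pi)$ by $\max_aq(s,a)$ in $\rho(q)$ and $\delta_q$. The constraints defining $\mathcal C_q$ remain linear in $P$, and the Bellman equation still has a unique solution. Theorems 1–3 therefore hold, with the same proofs, for intervals on the optimal value.

**Pessimism.** Maximizing weighted-residual lower bounds competes with every method of producing valid lower bounds.

**Corollary 5.** *Let $\Pi$ be finite. For each $\pi\in\Pi$, let $l_\pi$ be a lower bound from $n$ transitions that is valid at level $0.1$. Apply Theorem 1 to each $[l_\pi,\infty)$ with $\eta=0.4$ and $\alpha'=\zeta/|\Pi|$, and let $\hat\pi$ maximize the resulting left endpoint. If $Q^\pi\in\mathcal Q$ for all $\pi\in\Pi$, then with probability at least $1-2\zeta$,*
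$$\rho_{\hat\pi}\ge\max_{\pi\in\Pi}\operatorname{median}(l_\pi).$$

*Proof.* All the intervals cover simultaneously with probability at least $1-\zeta$. Apply item 1 of Theorem 1 to the policy with the largest median, taking $J=[\operatorname{median}(l_\pi),\infty)$. ∎

## 6 Related Work

Stationary distribution correction was developed by Liu et al. (2018), Nachum et al. (2019) and Uehara et al. (2020). Among interval methods, the test-function framework of Zanette and Wainwright (2022) is closest to ours. The first part of Theorem 2 is a simple form of their sufficiency results, and the saddle-point bounds follow Jiang and Huang (2020). Products such as (2) were used for contextual bandits by Karampatziakis et al. (2021). Recent guarantees under realizability include those of Amortila et al. (2026) and Li and Jiang (2026). These works analyze particular methods. We prove a converse that applies to all valid procedures.

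Earlier necessity results have a different scope. Perdomo et al. (2023) characterize a class of linear estimators. Foster et al. (2022) construct hard families with planted subsets, which motivate our hidden-sign example. Jia et al. (2024) bound worst-case point estimation through aggregated concentrability, by lifting a model to a hard family. Theorem 2 applies to each given family. It concerns intervals whose validity rests on realizability alone, so it does not constrain estimators that take further assumptions on trust.

Vadhan (2017) and Kothari and Livni (2018) showed that refutation implies learning for binary labels. Their null hypothesis can be simulated by randomizing labels. Ours cannot in general, because next states carry information beyond the residual, and Theorem 4 shows that this forces a dependence on $L$. Blanc and Valiant (2025) prove a different black-box equivalence, between contamination models, which also depends logarithmically on the domain size.

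Our proofs use several existing ideas. The projection in Algorithm 1 is the reverse information projection (Grünwald et al., 2024). The duality step is a finite case of Larsson et al. (2026). The update combines a hybrid argument with a potential argument in the spirit of Trevisan et al. (2009). Our dimension is a logarithmic analogue of the statistical query dimension (Blum et al., 1994). The lower bound combines the inequality of Clauser et al. (1969), the correlations of Popescu and Rohrlich (1994), and matrix secret sharing as in Blom (1984).

## 7 Conclusion

For i.i.d. behavior-agnostic data, anything that can be certified under realizability can be certified by weighting Bellman residuals, at an optimal overhead of order $n^2L$. The second function class in CoinDICE-type methods thus reflects the difficulty of the problem itself. The best exponents in Theorems 2 and 3 remain open, as does a characterization for trajectory data.

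## References

- Amortila, Huang, Krishnamurthy, Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Blanc, Valiant (2025). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Blom (1984). An optimal class of symmetric key generation systems. *EUROCRYPT*.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Clauser, Horne, Shimony, Holt (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*
- Dai, Nachum, Chow, Li, Szepesvári, Schuurmans (2020). CoinDICE: Off-policy confidence interval estimation. *NeurIPS*.
- Feng, Ren, Tang, Liu (2020). Accountable off-policy evaluation with kernel Bellman statistics. *ICML*.
- Foster, Krishnamurthy, Simchi-Levi, Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
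- Grünwald, de Heide, Koolen (2024). Safe testing. *JRSS B*.
- Jia, Rakhlin, Sekhari, Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Jiang, Huang (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
- Karampatziakis, Mineiro, Ramdas (2021). Off-policy confidence sequences. *ICML*.
- Kothari, Livni (2018). Improper learning by refuting. *ITCS*.
- Larsson, Ramdas, Ruf (2026). Testing hypotheses generated by constraints. *Math. Oper. Res.*
- Li, Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, Li, Tang, Zhou (2018). Breaking the curse of horizon. *NeurIPS*.
- Nachum, Chow, Dai, Li (2019). DualDICE. *NeurIPS*.
- Owen (2001). *Empirical Likelihood*.
- Perdomo, Krishnamurthy, Bartlett, Kakade (2023). A complete characterization of linear estimators for offline policy evaluation. *JMLR*.
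- Popescu, Rohrlich (1994). Quantum nonlocality as an axiom. *Found. Phys.*
- Thomas, Theocharous, Ghavamzadeh (2015). High-confidence off-policy evaluation. *AAAI*.
- Trevisan, Tulsiani, Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- Uehara, Huang, Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- Vadhan (2017). On learning vs. refutation. *COLT*.
- Zanette, Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.

# Appendix

## A Proof of Universality

Write $\varphi(P)=\mathbb E_{P^n}\varphi$. We use the Azuma–Hoeffding inequality in the following form. A sum of $N$ martingale differences, each lying in a predictable interval of length $c$, is below $-c\sqrt{N\xi/2}$ with probability at most $e^{-\xi}$.

### A.1 Properties of Algorithm 1

**Lemma 6 (Existence of the weight).** *Algorithm 1 is well defined, and $0<\bar h\le|Z|/\kappa=e^\Lambda$.*

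*Proof.* We have $\sum_zP_t(z)F_j(z_{1:j-1},z)=F_{j-1}(z_{1:j-1})$ and $F_j\ge1$. So each $D_t$ is a strictly positive probability distribution. The maximizer $P_t$ exists and is unique by compactness and strict concavity. Since $P_t\ge\kappa/|Z|$, the bounds on $\bar h$ follow.

First-order optimality of $P_t$ gives $\sum_z(P'(z)-P_t(z))h_t(z)\le0$ for all $P'\in\mathcal C'$. That is, $\mathbb E_{P'}h_t\le1$. Taking $P'=(1-\kappa)P_0+\kappa U$ and averaging over $t$, we get
$$\mathbb E_{P_0}\bar h\le1\quad\text{for all }P_0\in\mathcal C_q.$$
Fix $x$ and apply this to laws supported on $x$. It shows that every vector $p\ge0$ with $\sum_yp(y)\delta_q(x,y)=0$ satisfies $\sum_yp(y)(\bar h(x,y)-1)\le0$. Linear programming duality then gives a real number $\hat\tau(x)$ with $\bar h(x,y)-1\le\hat\tau(x)\delta_q(x,y)$ for all $y$. ∎

**Lemma 7 (Extraction).** *Suppose that $\varphi(P_0)\le\alpha$ for all $P_0\in\mathcal C_q$, and that the data law satisfies $\varphi(P)\ge\alpha+\eta$. Let $\xi>0$ and $B\ge128n(L+\xi)/\eta^2$. Then, with probability at least $1-2e^{-\xi}$,*
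$$\mathbb E_P\log\bar h\ge\frac{\eta^2}{4n}.$$
*Here $\mathbb E_P$ integrates over a fresh transition.*

*Proof.* **Progress in one block.** Let $z_{t,1:n}$ be block $t$. Using the functions $F_j$ of that round, define
$$g_{t,j}(z)=\log\frac{F_j(z_{t,1:j-1},z)}{F_{j-1}(z_{t,1:j-1})}.$$
This function is determined before $z_{t,j}$ is read. Its range lies in an interval of length $\log(1+\eta)\le\eta$. By concavity of the logarithm,
$$\mathbb E_P\log\frac{D_{t+1}}{P_t}\ge\frac1n\sum_{j=1}^n\mathbb E_Pg_{t,j}.\tag{5}$$
The observed values telescope:
$$G_t:=\sum_jg_{t,j}(z_{t,j})=\log\big(1+\eta\varphi(z_{t,1:n})\big)-\log\big(1+\eta\varphi(P_t)\big).$$
The law $P_t$ is within total variation $\kappa$ of $\mathcal C_q$, so $\varphi(P_t)\le\alpha+n\kappa$. Using $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$,
$$\mathbb E[G_t\mid\text{earlier blocks}]\ge\eta(\eta-n\kappa)-\frac{\eta^2}2\ge\frac{15}{32}\eta^2.$$

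**Concentration.** Apply Azuma–Hoeffding to the $B$ differences $G_t-\mathbb E[G_t\mid\text{earlier blocks}]$. Apply it also to the $nB$ differences $\mathbb E_Pg_{t,j}-g_{t,j}(z_{t,j})$. In both cases $c=\eta$. With probability at least $1-2e^{-\xi}$,
$$\sum_{t,j}\mathbb E_Pg_{t,j}\ge\frac{15}{32}B\eta^2-\eta\sqrt{2nB\xi}\ge\frac{11}{32}B\eta^2,\tag{6}$$
where the last step uses $n\xi\le B\eta^2/128$.

**Total progress.** Pointwise on $Z$,
$$\sum_{t=1}^B\log h_t=\sum_{t=1}^B\log\frac{D_{t+1}}{P_t}-\log\frac{D_{B+1}}{D_1}\ \ge\ \sum_{t=1}^B\log\frac{D_{t+1}}{P_t}-L.$$
Combine this with (5), (6), Jensen's inequality and $\log(1-\kappa)\ge-2\kappa$:
$$\mathbb E_P\log\bar h\ge\frac{11\eta^2}{32n}-\frac LB-2\kappa\ge\frac{\eta^2}n\Big(\frac{11}{32}-\frac1{128}-\frac1{16}\Big)\ge\frac{\eta^2}{4n}.\qquad∎$$

### A.2 Power on Held-out Data

**Lemma 8.** *Let $\Lambda\ge4$ and $\lambda=1/(2\Lambda)$. For $0<u\le e^\Lambda$,*
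$$\Big(\frac{1+u}2\Big)^{-\lambda}\le1-\frac\lambda2\log u.$$

*Proof.* Put $v=\frac12\log u$. If $v<-1$, the left side is at most $2^\lambda\le1+\lambda\le1-\lambda v$.

Otherwise $|\lambda v|\le1/4$, and $\lambda v^2\le\frac14\min\{v^2,|v|\}\le\log\cosh v$. Since $(1+u)/2=e^v\cosh v$, the left side is at most $\exp(-\lambda v-\lambda^2v^2)\le1-\lambda v$. ∎

### A.3 Proof of Theorem 1

Lemma 6 gives $1+\tau_q\delta_q\ge(1+\bar h)/2>0$. So $\widehat C$ is valid, by Section 3.1.

Validity of $I$ gives $\varphi_q(P_0)\le\alpha$ on $\mathcal C_q$. Consider any $q$ with $\mathbb P(\rho(q)\in I)\le1-\alpha-\eta$. Then Lemma 7 applies. On its event, Lemmas 6 and 8 give
$$\mathbb E_P(1+\tau_q\delta_q)^{-\lambda}\le1-\frac{\lambda\eta^2}{8n}.$$
By Markov's inequality, the conditional probability that $q$ is retained in (2) is at most
$$(1/\alpha')^\lambda\exp\Big(-\frac{m\lambda\eta^2}{8n}\Big)\le e^{-\xi}.$$
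A union bound shows that all such $q$ are removed with probability at least $1-3|\mathcal Q|e^{-\xi}\ge1-\zeta$. This proves (4).

For item 1, any $v\notin J$ has $\mathbb P(v\in I)\le1-\alpha-\eta$. For item 2, take two values that $I$ covers with probability greater than $3/4$ each. It covers both with probability greater than $1/2$. Their distance is therefore at most the median length of $I$. ∎

## B Proofs of the Characterizations

### B.1 Proof of Theorem 2

*Part 1.* Retain $q$ if the empirical mean of $\tau\delta_q$ is below $\theta/2$ for every $\tau\in\mathcal W$. Return the convex hull of the retained values $\rho(q)$.

By Hoeffding's inequality, each one-sided deviation of size $\theta/2$ has probability at most $\exp(-n\theta^2/(8H^2))$. At the stated sample size this is at most $1/(10|\mathcal W||\mathcal Q|)$. A union bound over $\mathcal W$ retains $Q^\pi$ with probability at least $0.9$ on every realizable instance. On $\mathcal M$, a union bound over $\mathcal Q$ removes every wrong $q$ with probability at least $0.9$.

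*Part 2.* Take a procedure attaining $n=n^*$. Set $\alpha=0.1$, $\eta=0.8$, $\xi=1$ and $B=\lceil200n(L+1)\rceil\le401nL$. Let $\mathcal W_q$ consist of the functions $\sigma\hat\tau$ produced by Algorithm 1 with test $\varphi_q$, over all possible training samples. The algorithm is deterministic, so
$$\log|\mathcal W_q|\le nBL\le401n^2L^2.\tag{7}$$
Assumption 1 and $1+\hat\tau\delta_q\ge0$ imply $|\sigma\hat\tau|\le1$.

If $q$ is wrong for $P\in\mathcal M$, then $\varphi_q(P)\ge0.9$. The event in Lemma 7 has probability at least $1-2/e>0$. Hence some training sample gives
$$\mathbb E_P[\sigma\hat\tau\delta_q]\ge\sigma\,\mathbb E_P[\bar h-1]\ge\sigma\,\mathbb E_P\log\bar h\ge\frac{0.16\,\sigma}n\ge\frac\sigma{7n}.$$
Take $\mathcal W=\bigcup_q\mathcal W_q$. ∎

### B.2 Proof of Theorem 3

We use three facts:
$$\mathbb E_P[\tau\delta_q]=\langle\tau,\mathcal E_{P,q}\rangle_\nu,\qquad|\mathcal E_{P,q}|\le CH,\qquad\|\mathcal E_{P,q}\|_\nu^2\le CH^2.$$
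If no $q$ is ever wrong, then $n^*=\mathsf d=1$, so assume otherwise.

Suppose $\mathsf d<\infty$. For each $q$, choose a longest list at level $\omega=1/\mathsf d$. It has at most $e^{\mathsf d}$ entries. If $q$ is wrong for $P\in\mathcal M$, then $P$ cannot be appended. So some entry $P_j$ satisfies $\langle\mathcal E_{P,q},\mathcal E_{P_j,q}\rangle_\nu>1/\mathsf d$. The functions $\mathcal E_{P_j,q}/(CH)$ therefore form a correction class of size at most $|\mathcal Q|e^{\mathsf d}$ with margin $1/(CH\mathsf d)$. Part 1 of Theorem 2 gives the first inequality.

Suppose $n^*<\infty$. Take $\theta=\sigma/(7n^*)$ and the classes $\mathcal W_q$ above. Consider a list for $q$ at level $\theta^2/2$. Assign each entry to a weight in $\mathcal W_q$ that has margin $\theta$ on it. If $\tau$ receives $N$ entries, with errors $\mathcal E_1,\dots,\mathcal E_N$, then
$$N^2\theta^2\le\Big\langle\tau,\sum_j\mathcal E_j\Big\rangle_\nu^2\le\Big\|\sum_j\mathcal E_j\Big\|_\nu^2\le NCH^2+\frac{N^2\theta^2}2.$$
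Thus $N\le2CH^2/\theta^2$. By (7),
$$\log M(\theta^2/2)\le401(n^*L)^2+\log(CH^2)+2/\theta^2.$$
Let $t$ be the ceiling of the right side. Then $1/t\le\theta^2/2$, so $M(1/t)\le e^t$. Since $2/\theta^2=98(n^*)^2/\sigma^2$, this is the second inequality. ∎

## C Proof of Theorem 4

We construct an environment in which two transitions expose a wrong $Q$-function, although its residuals remain unpredictable.

### C.1 Construction

Take $\gamma=1/2$, $\mathcal R=\{0,1\}$ and the actions *go* and *stay*. The target policy always stays. Vectors and matrices below are over $\mathbb F_2$. There are three kinds of states:

- *hubs* $c\in\{1,\dots,K\}$, on which $\mu_0$ is uniform;
- *questions* $(c,u)$, with $u\in\mathbb F_2^k$;
- *answers* $(c,b,f,f')$, with $b\in\{0,1\}$ and $f,f'\in\mathbb F_2^k$.

Then $L=\Theta(k)$. Let $v(s)=b$ at answers and $v(s)=1/2$ elsewhere. Set $\mathcal Q=\{q_0,q_1\}$, where
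$$q_0\equiv0,\qquad q_1(s,\text{stay})=2v(s),\qquad q_1(s,\text{go})=1/2.$$
The function $q_1$ is realized when *stay* is a self-loop with Bernoulli$(v(s))$ reward and *go* leads to a hub with zero reward. We have $\rho(q_0)=0$ and $\rho(q_1)=1/2$. On a *go* transition,
$$\delta_{q_1}=r+v(s')-1/2.$$

An instance in $\mathcal M$ has a matrix $G_c\in\mathbb F_2^{k\times k}$ and a vector $g_c\in\mathbb F_2^k$ for each hub. All rewards are zero, so $Q^\pi=q_0$. The action *stay* is a self-loop. The action *go* takes a hub to a uniform question at that hub, and takes an answer back to its hub. It takes the question $(c,u)$ to the answer at hub $c$ with
$$b=g_c^\top u,\qquad f=G_cu,\qquad f'=(G_c+g_cg_c^\top)^\top u.$$
For items 1 and 2, $d^{\mathcal D}$ is uniform over questions, with action *go*. For item 3, the behavior policy always goes.

### C.2 The Fast Procedure

Say that two *go* transitions from questions $u_1,u_2$ *pass* if both have zero reward, both lead to answers, and
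$$u_2^\top f_1+u_1^\top f_2'=b_1b_2.\tag{8}$$
In $\mathcal M$, two questions at the same hub always pass, by direct substitution.

**Lemma 9.** *Under any kernel with $Q^\pi=q_1$, independent go transitions from any two fixed questions pass with probability at most $15/16$.*

*Proof.* Fix a question. Let $p_b$ be the probability of zero reward and an answer with bit $b$. The variable $r+v(s')$ lies in $[0,2]$ and has mean $1/2$. Hence $p_1\le1/2$ and $p_0\le3/4$.

All other outcomes fail. Move their mass to zero-reward answers so that each bit has probability at least $1/4$. This cannot decrease the probability of passing.

Now draw four independent answers, one for each question conditioned on each bit. Sum (8) over the four choices of $(b_1,b_2)$. Every term on the left appears twice, so the left sides sum to $0$. The right sides sum to $1$. So at least one equation fails, and the four conditional failure probabilities sum to at least one. Each pair of bits has probability at least $1/16$, which proves the claim. ∎

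*Item 1.* Use $40$ groups of $\lceil4\sqrt K\rceil+1$ transitions. In each group, select the first pair of *go* transitions from questions at the same hub. Return $\{0\}$ if all $40$ pairs exist and pass, and return $[0,1/2]$ otherwise.

The output always covers $\rho(q_0)$. The selection depends only on the state-action pairs. So by Lemma 9, under $q_1$ the output misses $\rho(q_1)$ with probability at most $(15/16)^{40}<0.1$. In $\mathcal M$, the birthday bound shows that a group lacks a pair with probability at most $e^{-8}$, and $40e^{-8}<0.1$.

*Item 3, upper bound.* An episode with states $s_0,\dots,s_5$ passes if all its actions are *go*, $s_3=s_0$, the states $s_1$ and $s_4$ are questions, and the transitions out of them pass. Return $\{0\}$ if all $40$ episodes pass, and $[0,1/2]$ otherwise. In $\mathcal M$ they always pass.

Under $q_1$, write the probability of passing given $s_0$ as a sum over paths. Bound by one the action probabilities and the probability of returning from $s_2$ to $s_0$. What remains is the probability of passing for two questions drawn independently from $s_0$. This is at most $15/16$ by Lemma 9. Hence the procedure is valid for every behavior policy.

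### C.3 Unpredictability of the Residuals

Draw all pairs $(G_c,g_c)$ independently and uniformly. In both sampling models, the sequence of questions is independent of these parameters. Call a question *fresh* if it is outside the span of the earlier questions at its hub.

**Lemma 10.** *Given all the questions and all earlier answers, the bit of a fresh question is uniform.*

*Proof.* Choose $w\in\mathbb F_2^k$ orthogonal to the earlier questions at this hub, with inner product $1$ against the fresh question. Consider the bijection
$$(G,g)\mapsto(\tilde G,\tilde g)=(G+gw^\top,\ g+w)$$
of the hub's parameters. For an earlier question $u$ we have $\tilde g^\top u=g^\top u$ and $\tilde Gu=Gu$. Also,
$$(\tilde G+\tilde g\tilde g^\top)^\top u=G^\top u+w(g^\top u)+(g+w)(g^\top u)=(G+gg^\top)^\top u.$$
So the bijection preserves all earlier answers and flips the new bit. ∎

*Item 2 and the lower bound in item 3.* Take at most $Kk/24$ transitions or episodes. The number that fall at a given hub is binomial with mean at most $k/24$. By Chernoff's bound, it reaches $k/4$ with probability at most $(e/6)^{k/4}\le2^{-k/4}$. Otherwise the hub has fewer than $k/2$ questions, and these are linearly dependent with probability at most $2^{-k/2}$. So all questions are fresh, except with probability at most $2K2^{-k/4}\le1/16$.

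Modify the data by replacing the answer bit of every non-fresh question with an independent fair coin. By Lemma 10, every bit is now fair given the questions and the past. The residual $\delta_{q_1}$ equals $b-1/2$ on transitions out of questions and zero on all other observed transitions. So the modified data satisfy (3) for $q_1$.

In the transition model, the modified pairs $(x_i,b_i)$ are moreover i.i.d. with independent fair bits. This is their law under an instance with $Q^\pi=q_1$ in which each question leads to an answer with a fair bit and zero reward. These pairs determine everything that a residual-only procedure sees.

Each procedure in the statement therefore covers $1/2$ with probability at least $0.9$ on the modified data. On the original data it covers $1/2$ with probability at least $0.8$, averaged over $\mathcal M$, and hence on some instance in $\mathcal M$. On that instance it also covers the true value $0$ with probability at least $0.9$. So its length is at least $1/2$ with probability at least $0.7$. ∎
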